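# Minimum Variance Estimation over Heterogeneous Networks in Doubly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—Networked agents hold sample means whose sizes differ by up to a factor $\kappa$, and they seek the size-weighted average. We ask how many rounds a linear update rule needs when its coefficients depend only on nearby sample sizes. Metropolis-Hastings weights need order $\kappa$ rounds, and accelerated methods give about $\sqrt{\kappa}$. We show that the answer is $\Theta(\log\log\kappa)$ on every fixed network in which some pair of sizes is not visible to a single agent. For two agents who know only their own sizes, an explicit DeGroot rule built on the arithmetic-geometric mean converges doubly exponentially. At high accuracy it is within one round of the best linear rule. For $n$ such agents on the complete graph, at fixed accuracy and large $\kappa$, the optimal number of rounds is $\Theta((n/\log n)\log\log\kappa)$.

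*Index Terms*—Distributed Estimation, Heterogeneous Sample Sizes, DeGroot Updates, Round Complexity, Lower Bounds.

## I. INTRODUCTION

Repeated linear averaging, as in the model of DeGroot [1], is the standard way to pool estimates over a network. When the agents hold different amounts of data, efficiency requires each estimate to be weighted by its share of the total sample size, and no agent knows that total. Rahimian and Jadbabaie [2] obtain the right limit from Metropolis-Hastings weights that involve only the sizes and degrees of neighbors. They observe that log-linear belief updates need no such adjustment, because a belief carries its own precision, and they conclude that linear rules are poorly suited to heterogeneity.

The difficulty disappears if the agents also propagate their sample sizes or gains across the network [3], [4], [5]. Less is known when the messages must be linear in the data. Banerjee and Compte [6] show that DeGroot agents who know only their own precisions can aggregate perfectly in the limit. Accelerated decentralized optimization [7], applied to quadratic losses, gives linear rules whose running time grows, up to logarithms, as the square root of the ratio $\kappa$ of the largest to the smallest size. This is the best guarantee that we know of for such rules. The matching lower bound in [7] uses high-dimensional objectives and does not apply to scalar data, while the lower bound of [8] concerns the size of the network.

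We ask what heterogeneity costs the *best* linear rule. We find that the cost is unbounded, but only doubly logarithmic in $\kappa$.

### A. Model, Question and Organization

There are $n\ge2$ agents on a connected undirected graph $\mathcal G$. Agent $i$ holds a sample mean $x_i$ with expectation $m_\theta$ and variance $\sigma^2/p_i$, and the $x_i$ are independent. The *sizes* $p_i$ lie in $[1,\kappa]$, where $\kappa\ge2$. They may be real, so as to cover unequal quality as well as unequal counts. With $P=\sum_jp_j$ and $\delta_j=p_j/P$, the best linear unbiased estimator is $m^\star=\sum_j\delta_jx_j$. In the exponential family model of [2], it is the minimum variance unbiased estimator.

A *linear rule of radius $r$* runs for $T$ rounds. In each round, every agent sends each neighbor one real number, which is a linear combination of its own $x_i$ and the numbers it received in earlier rounds. At the end it outputs one more such combination. The coefficients of agent $i$ may depend arbitrarily on $\mathcal G$, $\kappa$, $T$, the labels, the round, and the sizes of the agents within distance $r$ of $i$. The rule in [2, Eq. (4)] has $r=1$, and privately known sizes correspond to $r=0$.

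The output of agent $i$ has the form $\sum_jw_{ij}(p)x_j$. We require it to be unbiased, that is, $\sum_jw_{ij}(p)=1$ for all $p$. Its variance is then
$$\frac{\sigma^2}{P}\sum_j\frac{w_{ij}^2}{\delta_j}=\operatorname{Var}\{m^\star\}\Big(1+\sum_j\frac{(w_{ij}-\delta_j)^2}{\delta_j}\Big).\tag{1}$$
The *excess* of the rule is the supremum of the last sum over $i$ and $p\in[1,\kappa]^n$. We study $T_r(\mathcal G,\kappa,\epsilon)$, the least number of rounds in which a linear rule of radius $r$ attains excess at most $\epsilon$. Logarithms are natural unless marked, and $C$ denotes absolute constants.

The usual rules are slow for a simple reason. Suppose that each round applies a stochastic matrix $[a_{ij}]$ on $\mathcal G$ with stationary distribution $\delta$, as in [2], [6]. Give size $\kappa$ to two non-adjacent agents $1,2$, and size $1$ to the rest. Stationarity gives $\delta_1(1-a_{11})=\sum_{j\ne1}\delta_ja_{j1}$, so $1-a_{11}\le n/\kappa$. For $T\le\kappa/(4n)$ we then have $w_{11}\ge3/4$ and $\delta_1\le1/2$, so the excess is at least $1/8$.

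Section II solves the problem for two agents. Section III gives a rule for all networks and applies it to intermittent streams. Section IV gives the lower bound for networks, and Section V concludes. The proofs are in the appendix.

## II. OPTIMAL AVERAGING BETWEEN TWO AGENTS

Consider two linked agents, each of whom knows only its own size and the bound $\kappa$. The following rule preserves $m^\star$ while changing the weights that represent it. Each agent keeps a private surrogate for its size. The two surrogates approach each other rapidly, although neither is ever transmitted.

> Start with $\mu_{i,0}=x_i$, $p_{i,0}=p_i$ and $\kappa_0=\kappa$. In every round, agent $i$ hears the estimate of the other agent $j$ and sets
> $$\mu_{i,t+1}=\frac{p_{i,t}^2\,\mu_{i,t}+\kappa_t\,\mu_{j,t}}{p_{i,t}^2+\kappa_t},\qquad p_{i,t+1}=\frac{p_{i,t}^2+\kappa_t}{2p_{i,t}\sqrt{\kappa_t}},\qquad\kappa_{t+1}=\frac{1+\kappa_t}{2\sqrt{\kappa_t}}.\tag{I}$$

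This is a DeGroot update with positive, time-varying weights. The number $\kappa_t$ is the ratio of the two terms in Gauss's arithmetic-geometric mean iteration started at $(\kappa,1)$.

The rate involves the Grötzsch function $g(k)=\frac\pi2K(\sqrt{1-k^2})/K(k)$, where $K$ is the complete elliptic integral of the first kind. The function $g$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and it satisfies [9, Ch. 5]
$$\log\frac1k\le g(k)\le\log\frac4k,\qquad g\Big(\frac{1-k}{1+k}\Big)=2g\big(\sqrt{1-k^2}\big)=\frac{\pi^2}{2g(k)}.\tag{2}$$
For $T\ge1$, define
$$X=\frac{\pi^2\,2^T}{g(1/\kappa)},\qquad\text{where }\log\kappa\le g(1/\kappa)\le\log4\kappa.$$

**Theorem 1** (Doubly Exponential Convergence). *If $X\ge1$, then after $T$ rounds of* (I),
$$|w_{ij}/\delta_j-1|\le CX^2e^{-X/2}\qquad\text{for all }i,j\text{ and }p.$$
*In particular, the excess is at most $CX^4e^{-X}$.*

For example, with $\kappa=10^6$, inequality (5) of the appendix gives an excess below $10^{-11}$ after six rounds. Memory, negative coefficients and discontinuous dependence on the sizes cannot improve the exponent.

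**Theorem 2** (Optimality for Two Agents). *If $X\ge1$, then every $T$-round linear rule of radius $0$ for two agents has excess at least $e^{-X-2\sqrt X}/200$.*

The optimal excess is nonincreasing in $T$, so it is also bounded away from zero when $X<1$. The two theorems therefore show that, as $\epsilon\to0$ and uniformly in $\kappa\ge2$, the optimal number of rounds for two agents is
$$\Big\lceil\log_2\frac{g(1/\kappa)\,\log(1/\epsilon)}{\pi^2}+o(1)\Big\rceil.\tag{3}$$
One more round doubles $X$, and $C(2X)^4e^{-2X}\le e^{-X-2\sqrt X}/200$ for large $X$. Hence, for all $\epsilon$ below an absolute constant and for all $\kappa$, *rule* (I) *needs at most one round more than the best linear rule.*

## III. ESTIMATION OVER NETWORKS AND FROM INTERMITTENT STREAMS

We first describe a rule for the complete graph. It uses (I) on every link to simulate a Markov chain whose spectral gap does not depend on $\kappa$. This quickly gives an accurate estimate to the agents with large samples. A second phase selects one of those estimates by linear operations.

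> **Rule (II).** Fix an integer $K_0$ and a polynomial $Q$ of degree $M$ with $Q(1)=1$.
>
> *Mixing.* In one sweep, every pair runs (I) for $K_0$ rounds, starting from its current values and its original sizes. Each agent then replaces its value by the plain average of that value and its $n-1$ pairwise outputs. A sweep multiplies the vector of values by a stochastic matrix $\tilde B$. After $M$ sweeps, agent $i$ combines its own iterates to form $y_i=(Q(\tilde B)x)_i$.
>
> *Selection.* Agent $i$ forms the key $\ell_i=n\lfloor\log_2p_i\rfloor+i-1$. For each $j\ne i$, it has its value multiplied by $\mathbf 1\{\ell_i>\ell_j\}$, using the linear exchange in Appendix C. Finally, all agents broadcast their values and output the sum.

**Theorem 3** (Estimation over Networks). *Let $0<\epsilon\le1/2$. On the complete graph, rule* (II) *with suitable $K_0$ and $Q$ has radius $0$ and attains excess at most $\epsilon$ within*
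$$C\Big(\frac n{\log n}+\sqrt n\,\log\frac1\epsilon\Big)\log\Big(n\log\frac\kappa\epsilon\Big)$$
*rounds. On any connected graph, $2n^2$ times as many rounds suffice. If $\operatorname{diam}\mathcal G\le2r$, then $T_r(\mathcal G,\kappa,\epsilon)$ is bounded independently of $\kappa$.*

The dependence on $\kappa$ does not come from cancellation. With $Q(\lambda)=\lambda^M$, every message is either zero or a convex combination of sample means, and the bound holds with $n\log(n/\epsilon)$ in place of the first bracket.

Theorem 3 also covers intermittent streams, for which linear rules were judged unsuitable in [2]. Fix $\mathcal G$, and let agent $i$ have collected $N_{i,t}\ge1$ samples by time $t$. The counts may be any nondecreasing sequences with $N_{i,t}\le e^t$ for large $t$.

Divide time into consecutive epochs. An epoch starting at time $s\ge2$ runs (II) on the sample means available at time $s$, with $\kappa=e^s$, $\epsilon=1/s$, and sizes truncated at $\kappa$. It lasts $O(\log^2s)$ rounds. Each agent reports the result of the last completed epoch. This report is unbiased, and for large $t$ its variance is at most
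$$\Big(1+\frac2t\Big)\frac{\sigma^2}{\sum_iN_{i,\,t-O(\log^2t)}}.$$
In particular, let the arrival counts be i.i.d. over time and independent of the sample values, with finite means that are not all zero. By the strong law, the conditional variance given the counts is then almost surely asymptotic to that of a fusion center. No agent needs to know any arrival rate.

## IV. THE COST OF HETEROGENEITY FOR ALL LINEAR RULES

**Theorem 4** (Lower Bound over Networks). *Suppose that $\mathcal G$ contains $q\ge2$ agents at pairwise distances greater than $2r$. Let $\epsilon>0$ and $H=\lceil2n^2\sqrt{1+\epsilon}\,\rceil$. Then*
$$T_r(\mathcal G,\kappa,\epsilon)+1\ \ge\ \frac q{2+5\log n}\,\log\frac{\log\kappa}{8q^3\log H}.$$
*This holds even if the sizes are restricted to integers.*

Here $\epsilon$ need not be small, so the bound applies to any rule whose variance is within a fixed factor of the optimum. For fixed $0<\epsilon\le1/2$, Theorems 3 and 4 have two consequences.

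1. For every fixed $\mathcal G$ and $r$, as $\kappa\to\infty$,
$$T_r(\mathcal G,\kappa,\epsilon)=\begin{cases}O(1)&\text{if }\operatorname{diam}\mathcal G\le2r,\\ \Theta(\log\log\kappa)&\text{if }\operatorname{diam}\mathcal G>2r.\end{cases}$$
With the information used in [2], the second case covers every network of diameter at least three.

2. For $r=0$ we may take $q=n$. On the complete graph, whenever $\log\kappa\ge n^4$,
$$T_0(\mathcal G,\kappa,\epsilon)=\Theta\Big(\frac n{\log n}\log\log\kappa\Big),$$
with constants that depend only on $\epsilon$.

The second statement concerns very large $\kappa$, but some growth in $n$ is already forced at $\kappa=625n$. Take $r=0$, $p_1=25n$, and $p_j\in\{1,625n\}$ for $j>1$. Each coefficient is affine in one of these $n-1$ binary choices, so $w_{11}$ is a polynomial of degree at most $T+1$ in them. By (1) and Cauchy-Schwarz, $|w_{11}-\delta_1|\le\sqrt{\epsilon\delta_1(1-\delta_1)}$. Thus $1-w_{11}$ approximates the OR function within $1/3$, and this requires degree $\Omega(\sqrt n)$ [10].

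## V. CONCLUDING REMARKS

The algebra behind (I) is classical in numerical analysis. The map $a\mapsto(a+1/a)/2$ is the Newton iteration for the sign function, which Roberts [11] used to solve linear matrix equations. Our scaling is the one in Wachspress's optimal alternating direction parameters [12] and in the iteration of Byers and Xu [13].

Optimal separable approximations of $1/(a+b)$ have order $\log\kappa\,\log(1/\epsilon)$ terms [14], [15]. Rule (I) takes only the logarithm of this number of rounds, because each two-way exchange doubles the number of terms. Theorem 2 reverses that observation, in the manner of the rank bound in communication complexity [16]. Rule (II) uses Barker's chain [17] and Chebyshev acceleration. Theorem 4 uses a quantitative form of the slice rank argument of Tao and Sawin [18].

Our results confirm the distinction drawn in [2] and measure it: *linear rules pay an unbounded price for unequal samples, but the price is only doubly logarithmic.* Rule (II) uses labels, memory and knowledge of the graph, and its purpose is to identify this price. Where sizes can be relayed, the methods of [3], [4] remain simpler. We have not determined the optimal dependence on $\epsilon$ for three or more agents, or on $n$ for sparse graphs.

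## APPENDIX
## PROOFS OF THE THEOREMS

Both lower bounds use the following expansion. A *chain* from $j$ to $i$ is a sequence of messages in rounds $t_1<\dots<t_l$. The first is sent by $j$, each later one is sent by the recipient of the previous one, and the last is received by $i$. The empty chain is allowed when $i=j$. Put $t_0=0$ and $t_{l+1}=T+1$.

A chain has $l+1\le T+1$ *factors*. Each is the coefficient with which one agent, its *owner*, passes an input of time $t_s$ to an output of time $t_{s+1}$. By linearity, $w_{ij}$ is the sum over all chains from $j$ to $i$ of the products of their factors.

### A. Proof of Theorem 1, Doubly Exponential Convergence

Fix $t$ and put $a=p_{1,t}/\sqrt{\kappa_t}$ and $b=p_{2,t}/\sqrt{\kappa_t}$. If $p_{1,t}\in[1,\kappa_t]$, then $a^2\in[1/\kappa_t,\kappa_t]$, and so $p_{1,t+1}=(a+1/a)/2\in[1,\kappa_{t+1}]$. By induction, $p_{i,t}\in[1,\kappa_t]$ for both agents and all $t$.

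From (I),
$$2\sum_ip_{i,t+1}\mu_{i,t+1}=a\mu_{1,t}+\frac{\mu_{2,t}}a+b\mu_{2,t}+\frac{\mu_{1,t}}b=\Big(1+\frac1{ab}\Big)(a\mu_{1,t}+b\mu_{2,t}),$$
and likewise $2\sum_ip_{i,t+1}=(1+\frac1{ab})(a+b)$. Therefore
$$\frac{p_{1,t}\mu_{1,t}+p_{2,t}\mu_{2,t}}{p_{1,t}+p_{2,t}}=m^\star\qquad\text{for all }t.\tag{4}$$

Next, $\mu_{1,t+1}-\mu_{2,t+1}=c_t(\mu_{1,t}-\mu_{2,t})$, where
$$c_t=\frac{a^2b^2-1}{(1+a^2)(1+b^2)}=\frac12\Big(\frac{a^2-1}{a^2+1}+\frac{b^2-1}{b^2+1}\Big),\qquad|c_t|\le k_t:=\frac{\kappa_t-1}{\kappa_t+1}.$$
Let $\Pi=\prod_{t<T}c_t$. By (4), $m^\star$ lies between the two estimates. Hence $|\mu_{i,T}-m^\star|\le|\Pi|\,|x_1-x_2|$ for all $x$, which gives $|w_{ij}-\delta_j|\le|\Pi|$.

To obtain a relative error, let $s_t=p_{1,t}/p_{2,t}-p_{2,t}/p_{1,t}=(a^2-b^2)/(ab)$. This quantity contracts by the same factor:
$$s_{t+1}=\frac{(a+1/a)^2-(b+1/b)^2}{(a+1/a)(b+1/b)}=c_ts_t.$$
We have $1/(\delta_1\delta_2)=2+p_1/p_2+p_2/p_1\le4+|s_0|$ and $|s_T|\le\kappa_T-1/\kappa_T$. Also $1/\kappa_{t+1}=\sqrt{1-k_t^2}$. Together these give
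$$\Big|\frac{w_{ij}}{\delta_j}-1\Big|\le4|\Pi|+|s_T|\le4\prod_{t<T}k_t+\frac{k_{T-1}^2}{\sqrt{1-k_{T-1}^2}}.\tag{5}$$

Applying (2) with $k=1/\kappa$ gives $g(k_0)=\pi^2/(2g(1/\kappa))$. Applying it with $k=1/\kappa_{t+1}$ gives $g(k_{t+1})=2g(k_t)$. Thus, for $1\le l\le T$,
$$g(k_{T-l})=2^{-l-1}X,\qquad k_{T-l}\le4\exp(-2^{-l-1}X).$$
Since $X\ge1$, we have $k_{T-1}\le g^{-1}(1/4)<1$. The last term of (5) is therefore at most $Ce^{-X/2}$.

In the product, keep only the last $L=\min\{T,\lceil\log_2X\rceil\}$ factors. Then $4^L\le4X^2$ and $2^{-L}X\le\max\{1,\pi^2/\log2\}$, so
$$\prod_{t<T}k_t\le4^L\exp\big(-\tfrac X2(1-2^{-L})\big)\le CX^2e^{-X/2}.$$
This proves the first claim. The second follows because the last sum in (1) equals $\sum_j\delta_j(w_{ij}/\delta_j-1)^2$. $\square$

### B. Proof of Theorem 2, Optimality for Two Agents

Let the rule have excess $\epsilon$, and put $w=w_{21}$. A chain from agent 1 to agent 2 is determined by a subset of $\{1,\dots,T\}$ of odd size. Each of its factors depends on only one size. Hence $w$ is a sum of $R=2^{T-1}$ terms of the form $f(p_1)\tilde f(p_2)$. By (1) and unbiasedness,
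$$|w-\delta_1|\le\sqrt{\epsilon\,\delta_1\delta_2}.\tag{6}$$

*A bound for moderate $\kappa$.* Moussa [15, Theorem 1] proves that any sum $v$ of $R$ such terms satisfies
$$\sup_{p\in[1,\kappa]^2}|1-(p_1+p_2)v(p)|\ge Z_R,$$
where $Z_R$ is the Zolotarev number of the intervals $[1,\kappa]$ and $[-\kappa,-1]$. It is known that $Z_R\ge\exp(-\pi^2R/g(1/\kappa))=e^{-X/2}$ [14, Eqs. (3.1), (3.2)]. For $v=w/p_1$, inequality (6) bounds the supremum by $\sqrt{\epsilon\kappa}$. Therefore
$$\epsilon\ge e^{-X-\log\kappa}.\tag{7}$$

*A bound for large $\kappa$.* Put $h=(\log\kappa)/R$. For $0\le k,l\le R$, write $u=h(k-l)$ and define $W_{kl}=e^{-u/4}w(e^{hk},e^{hl})$. The matrix $W$ has order $R+1$ and rank at most $R$, so it has a real unit null vector $z$. By (6), $W=F+E$ with
$$F_{kl}=\frac{e^{u/4}}{2\cosh(u/2)},\qquad|E_{kl}|\le\frac{\sqrt\epsilon\,e^{-u/4}}{2\cosh(u/2)}\le\sqrt\epsilon\,e^{-|u|/4}.$$
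The absolute row and column sums of $E$ are at most $\sqrt\epsilon(1+8/h)$, and hence so is $\|E\|_2$.

The symmetric part of $F$ is the Toeplitz matrix with entries $\varphi(u)=\cosh(u/4)/(2\cosh(u/2))$. For $|\operatorname{Re}\zeta|<1/2$ we have $\int_{\mathbb R}e^{\zeta u}/(2\cosh(u/2))\,du=\pi/\cos\pi\zeta$. Consequently
$$\hat\varphi(\omega)=\int_{\mathbb R}\varphi(u)e^{-\mathrm i\omega u}du=\frac{\sqrt2\,\pi\cosh\pi\omega}{\cosh2\pi\omega}\ge2e^{-\pi|\omega|}.$$
By Poisson summation, for $|\vartheta|\le\pi$ the symbol of this Toeplitz matrix satisfies
$$\sum_{k\in\mathbb Z}\varphi(hk)e^{-\mathrm ik\vartheta}=\frac1h\sum_{m\in\mathbb Z}\hat\varphi\Big(\frac{\vartheta+2\pi m}h\Big)\ge\frac2he^{-\pi^2/h}.$$
Hence $z^{\top}Fz\ge(2/h)e^{-\pi^2/h}$. Since $z^{\top}(F+E)z=0$, we obtain $\sqrt\epsilon\ge2e^{-\pi^2/h}/(h+8)$.

Now $2\pi^2/h=Xg(1/\kappa)/\log\kappa$, which by (2) lies between $X$ and $X+X\log4/\log\kappa$. In particular $h\le2\pi^2<20$, and so
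$$\epsilon\ge\frac1{196}\exp\Big(-X-\frac{X\log4}{\log\kappa}\Big).\tag{8}$$

The smaller of $\log\kappa$ and $X\log4/\log\kappa$ is at most $\sqrt{X\log4}\le2\sqrt X$. One of (7) and (8) therefore gives the theorem. $\square$

### C. Proof of Theorem 3, Estimation over Networks

Put $\gamma=\sqrt{\epsilon/(2n)}$ and $\Lambda=\log(n\log(\kappa/\epsilon))$. We use the norm $\|v\|^2=\sum_i\delta_iv_i^2$ and its operator norm. We begin with the complete graph.

*Mixing.* If the pairwise averages were exact, a sweep would apply the stochastic matrix
$$B_{ij}=\frac{p_j}{n(p_i+p_j)}\quad(j\ne i),\qquad B_{ii}=\frac1n+\sum_{j\ne i}\frac{p_i}{n(p_i+p_j)}.$$
This matrix is reversible with respect to $\delta$, so it is self-adjoint with $\|B\|=1$. Moreover, $B_{ij}\ge\delta_j/n$ for all $i,j$. With $J=\mathbf 1\delta^{\top}$ and $\beta=1-1/n$, the matrix $(B-J/n)/\beta$ is therefore stochastic and reversible. It follows that the spectrum of $B$ on the orthogonal complement of $\mathbf 1$ lies in $[-\beta,\beta]$.

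Let $M=\lceil\sqrt n\log_2(4/\gamma)\rceil$ and $Q(\lambda)=\mathrm{Ch}_M(\lambda/\beta)/\mathrm{Ch}_M(1/\beta)$, where $\mathrm{Ch}_M$ is the Chebyshev polynomial of the first kind. Since
$$\mathrm{Ch}_M(1/\beta)\ge\tfrac12(1+n^{-1/2})^M\ge\tfrac12\,2^{M/\sqrt n},$$
we have $\|Q(B)-J\|\le\gamma/2$.

Put $\eta=12^{-M}\gamma/2$. By Theorem 1, some
$$K_0\le\log_2\log4\kappa+\log_2\log(1/\eta)+C=O(\Lambda)$$
makes every pairwise weight correct to relative error $\eta$. Then $|\tilde B-B|\le\eta B$ entrywise, so $\|\tilde B-B\|\le\eta$. For $k\le M$ this gives $\|\tilde B^k-B^k\|\le(1+\eta)^k-1\le2^M\eta$.

By the three-term recurrence, the absolute values of the coefficients of $\mathrm{Ch}_M$ sum to at most $3^M$. Since $\beta\ge1/2$, those of $Q$ sum to at most $6^M$. Thus
$$\|Q(\tilde B)-J\|\le\gamma/2+12^M\eta=\gamma.$$

Let $w$ be row $i$ of $Q(\tilde B)$. Its entries sum to $Q(1)=1$. For every vector $v$ we have $|\sum_j(w_j-\delta_j)v_j|\le\gamma\|v\|/\sqrt{\delta_i}$. Choosing $v_j=w_j/\delta_j-1$ gives
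$$\sum_j\frac{(w_j-\delta_j)^2}{\delta_j}\le\frac{\gamma^2}{\delta_i}.\tag{9}$$
The keys are distinct. The agent $i^\star$ with the largest key has $p_{i^\star}\ge\frac12\max_jp_j$, so $\delta_{i^\star}\ge1/(2n)$. By (9), $y_{i^\star}$ has excess at most $\epsilon$.

The same argument applies to $Q(\lambda)=\lambda^M$ with $M=\lceil n\log(2/\gamma)\rceil$, which gives the variant described after the theorem.

*Selection.* Each key has at most $d=1+\lceil\log_n(1+\log_2\kappa)\rceil=O(\Lambda/\log n)$ digits in base $n$. Suppose that agent $i$ holds a number $z$ and needs $z\,\mathbf 1\{\ell_i>\ell_j\}$. It sets an accumulator to zero, and the two agents go through the $d$ digit positions, starting with the most significant. At a position where $i$ has digit $\alpha$ and $j$ has digit $\alpha'$, they do the following.

1. Agent $i$ sets $z_\alpha=z$, and $z_k=0$ for all other $k\in\{0,\dots,n-1\}$. It sends each $z_k$ to $j$ by way of agent $k+1$. This takes two rounds, where a hop from an agent to itself means waiting.
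2. In two more rounds, $j$ returns $\sum_{k>\alpha'}z_k$ and $z_{\alpha'}$. Agent $i$ adds the first to its accumulator and replaces $z$ by the second.

The value remains in $z$ while the digits agree. At the first disagreement it moves to the accumulator if $\alpha>\alpha'$, and it is erased otherwise. The final accumulator is therefore the required product. All coefficients are $0$ or $1$, and each depends on no size other than its owner's.

In stage $s=1,\dots,n-1$, all agents $i$ do this simultaneously with $j\equiv i+s\pmod n$. The map $i\mapsto j$ is a permutation, so each directed link carries at most one number per round. After the last stage, $i^\star$ holds $y_{i^\star}$ and all other agents hold zero. Every agent thus outputs $y_{i^\star}$.

The total number of rounds is $MK_0+4(n-1)d+1$. Since $\sqrt n\log n=O(n/\log n)$, this is within the stated bound.

*Other graphs.* To simulate one round of the complete graph, the agents take turns as the source. A source launches its $n-1$ numbers down a shortest-path tree, one per round. They never share a link in the same round, and they all arrive within $2n$ rounds. This costs a factor of at most $2n^2$.

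If $\operatorname{diam}\mathcal G\le2r$, then every pair $i,j$ has an agent within distance $r$ of both. That agent can form the pair's weighted average, or multiply by $\mathbf 1\{\ell_i>\ell_j\}$, exactly. Routing both operations through it removes all dependence on $\kappa$. $\square$

### D. Proof of Theorem 4, Lower Bound over Networks

Label the $q$ separated agents $1,\dots,q$. Put $V=1+\epsilon$ and $m=\lfloor\log\kappa/(2q\log H)\rfloor$. If $m=0$, the claimed lower bound is negative, so assume $m\ge1$.

For $u\in\{1,\dots,m\}^q$, give agent $j\le q$ the integer size $H^{2qu_j}\le\kappa$, and give all other agents size $1$. Fix any agent, and let $w_j(u)$ be the weights in its output. Write $\bar u=\max_ju_j$. By (1), $|w_j|\le\sqrt{V\delta_j}$. Hence
$$|w_j(u)|\le\sqrt V\,H^{q(u_j-\bar u)}\quad(j\le q),\qquad|w_j(u)|\le\sqrt V\,H^{-q}<\frac1n\quad(j>q).\tag{10}$$

*Step 1: a nearly diagonal tensor.* The weights sum to one. So at each diagonal point $(a,\dots,a)$, some $w_j$ is at least $1/n$, and (10) forces $j\le q$. One index serves for a set $S$ of at least $m/q$ values of $a$. Relabel so that this index is $1$. On $S^q$, define
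$$F(u)=\frac{w_1(u)}{w_1(u_1,\dots,u_1)}\prod_{j=1}^qH^{u_j-u_1}.$$
Then $F=1$ on the diagonal, and (10) gives $|F(u)|\le n\sqrt V\,H^{-\sum_j(\bar u-u_j)}$.

Let $\Delta$ be the indicator of the diagonal of $S^q$. Sum first over $\bar u\in S$ and then over the nonzero vectors $(\bar u-u_j)_{j\le q}$. In the Euclidean norm this gives
$$\|F-\Delta\|_2^2\le|S|\,n^2V\big((1-H^{-2})^{-q}-1\big)\le|S|\,\frac{2qn^2V}{H^2}\le\frac{|S|}2.\tag{11}$$

*Step 2: a short rule has few slices.* The balls of radius $r$ around $1,\dots,q$ are disjoint. So for each chain there is a $j\le q$ such that at most $\nu=(T+1)/q$ of its factors have owners in the ball around $j$. Assign the chain to one such $j$. These factors depend on $u_j$ alone, and the remaining factors do not depend on $u_j$.

A factor is identified by its input time, its output time, and at most three agents: the sender, the owner and the recipient. Both times increase strictly along a chain. The number of possible lists of at most $\nu$ factors from one chain is therefore at most
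$$\sum_{l\le\nu}\binom{T+1}l^2n^{3l}\le n^{3\nu}(eq)^{2\nu}\le(e^2n^5)^\nu=:R.$$
Here we used $\sum_{l\le\nu}\binom Nl\le(eN/\nu)^\nu$, which holds for real $0<\nu\le N$.

Group the chains by $j$ and by their list of factors in the ball around $j$. The tensor $F$ is $w_1$ times a product of functions of single coordinates, so we obtain
$$F(u)=\sum_{j=1}^q\sum_{1\le\alpha\le R}f_{j,\alpha}(u_j)\,\tilde f_{j,\alpha}(u_{-j}),\tag{12}$$
where $u_{-j}$ omits coordinate $j$.

*Step 3: comparison.* Let $\Pi_j$ act on coordinate $j$ of $(\mathbb R^S)^{\otimes q}$ as the orthogonal projection onto the span of the $f_{j,\alpha}$. These projections commute. Hence $\Pi=\prod_j(I-\Pi_j)$ is an orthogonal projection, and $\Pi\succeq I-\sum_j\Pi_j$. By (12), $\Pi F=0$.

Write $\Delta=\sum_{a\in S}\mathbf e_a^{\otimes q}$. Since $q\ge2$, the images of these terms under $\Pi_j$ are mutually orthogonal. Thus $\|\Pi_j\Delta\|_2^2$ equals the trace of the underlying projection on $\mathbb R^S$, which is at most $R$. Using (11),
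$$|S|-qR\le\|\Pi\Delta\|_2^2=\|\Pi(\Delta-F)\|_2^2\le|S|/2.$$
Consequently
$$(e^2n^5)^{(T+1)/q}=R\ge\frac{|S|}{2q}\ge\frac m{2q^2}\ge\frac{\log\kappa}{8q^3\log H}.$$
Taking logarithms proves the theorem. $\square$
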